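# Nearly exponential lower bounds for affine reductions of node-capacitated multiflow problems to b-matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the maximum integral and half-integral node-capacitated multiflow problems have no small reduction to b-matching in which the auxiliary graph is independent of the capacities and the bounds depend on them affinely. For explicit graphs with $n$ nodes and three terminals, such a reduction has size at least $2^{n/((j+1)\log^4 n)}-n$, even if $j$ arbitrary linear side constraints are allowed. For three terminals, size $2^{O(n)}$ suffices when $j=0$, and size $O(n)$ suffices when $j=n$.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with a set $A$ of terminals and with integer capacities $c$ on the nodes. The node-capacitated multiflow problem asks for a largest packing of paths between distinct terminals that respects the capacities. Pap [17] proved that its half-integral version (HNCMP) is solvable in strongly polynomial time. He proved the same for its integral version (INCMP), given the parities of the capacities.

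Both problems are close to b-matching. Mader's formula [16] for INCMP generalizes the Berge–Tutte formula. The Proximity Lemma of [17] is modelled on that of Gerards [10] for b-matching. The half-integrality of region-constrained multiflows is derived in [17] from that of fractional b-matchings. However, that derivation needs a separate auxiliary graph for each vertex of the polytope, and the algorithm relies on a general LP solver. Several neighbouring problems need only one auxiliary graph. This is so for two terminals by Menger's theorem, for half-integral edge-capacitated multiflows by the theorem of Lovász [15] and Cherkassky [3], and for fully node-disjoint $A$-paths by Gallai [6].

It is therefore natural to ask whether the results of [17] can be improved to a direct reduction. We would build one auxiliary graph from $G$, write its bounds as affine functions of $c$, and call a b-matching algorithm once. We call this an *affine reduction*. It need not be assembled from local gadgets. Each capacity may occur in any number of bounds, with arbitrary rational coefficients.

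We prove that for some graphs with $n$ nodes and three terminals, every affine reduction has size $2^{\Omega(n/\log^4 n)}$. This holds for HNCMP and for INCMP, and the target may be weighted non-bipartite b-matching, integral or fractional. The exponent is optimal up to the logarithmic factor. In these graphs one fixed choice of regions is correct for all capacities, so the difficulty is already present in the region-constrained problem of [17].

We also consider two more liberal kinds of reduction. If side constraints may be added to the b-matching problem, then polynomial size requires $\Omega(n/\log^5 n)$ of them. The usual multiflow LP has at most $n$, so it is nearly optimal in this respect. If we may instead solve a fixed list of weighted b-matching problems, and answer yes when one of them does, then the list or one of its members has size at least $2^{n^{1/4}}$.

We remark that these are unconditional bounds on the size of reductions, and not bounds on running time. They do not apply to algorithms that construct their auxiliary graphs after inspecting $c$, or to reductions valid only for small capacities.

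The proof rests on three principles. By duality, a reduction expresses a certain cone as a linear image of an order cone. A non-terminal of degree three forces any four sets of a certain kind in that order to have very different cuts. A Smoothing Lemma shows that a small order contains four such sets with almost the same cuts.

## 2 Definitions

Logarithms written $\log$ are to base 2. Throughout, the terminals are pairwise non-adjacent, $W:=V-A$, and $c\in\mathbb N^W$. Terminals have no capacity bound. This only strengthens the lower bounds, since it amounts to giving each terminal the capacity $c(W)$.

An *$A$-path* joins two distinct terminals and has all its inner nodes in $W$. A *packing* assigns non-negative multiplicities to the $A$-paths, so that those through any $v\in W$ sum to at most $c(v)$. Let $\nu^*(c)$ be the largest total multiplicity of a packing, and let $\nu(c)$ be the same for integral packings. Then $\nu$ is the optimum of INCMP, and $\nu^*$ is the optimum of HNCMP [17]. The function $\nu^*$ is also defined for real $c\ge0$, where it is continuous and positively homogeneous.

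### 2.1 Affine reductions

A *matching matrix* is an integer matrix in which the absolute values in each column sum to at most 2. A *system* is of the form

$$My=b(c,t),\qquad Dy=d(c,t),\qquad y\ge0. \tag{1}$$

Here $M$ is a matching matrix, $D$ is any rational matrix, and $b,d$ are rational affine maps. A system either requires $y$ to be integral or allows it to be real. Its *size* is the number of rows of $M$. The rows of $D$ are its *side constraints*.

Let $\mu$ be $\nu$ or $\nu^*$. A system is an *affine reduction* for $\mu$ if, for all $c\in\mathbb N^W$ and $t\in\mathbb Z$,

$$\mu(c)\ge t\iff \text{(1) has a solution.}$$

The system may depend on $G$ and $A$ in any way.

Without side constraints, (1) is the general matching problem of Edmonds and Johnson [4]. It includes b-matchings, flows and bidirected flows. Inequalities are expressed by slack variables, and an upper bound on an edge costs two more rows, by subdividing the edge twice. For fixed edge weights, the condition that the weight of $y$ reach an affine function of $(c,t)$ is one side constraint.

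Letting the system depend on the parities of the capacities gives no advantage. Indeed $\nu(2c)=2\nu^*(c)$, so a system that is correct for even capacities yields an affine reduction for $\nu^*$.

### 2.2 Examples

Let $G$ have $n$ nodes and three terminals.

Take one flow for each pair of terminals. Treat the capacity constraints and the bound on the total value as side constraints. This is an affine reduction of size $O(n)$ with at most $n$ side constraints. It serves for $\nu$ with integral variables, and for $\nu^*$ with real ones.

Without side constraints, size $2^{O(n)}$ suffices. The value $\nu^*(c)$ is the minimum of $w\cdot c$ over a fixed set of vectors $w\in\{0,\frac12,1\}^W$ [9]. For each such $w$ we write the row $y_w=w\cdot c-t$. By Mader's formula [17, Theorem 4.2], $\nu(c)$ is the minimum of at most $5^n$ expressions $c(Y_0)+\sum_i\lfloor c(Y_i)/2\rfloor$, each with at most $n$ rounded terms. Such an expression is at least $t$ exactly when the equations

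$$2y_i+y_i'=c(Y_i),\qquad y''+\sum_i y_i'=2c(Y_0)+\sum_i c(Y_i)-2t$$

have a solution in non-negative integers.

### 2.3 The results

**Theorem 2.1.** *For all sufficiently large $n$ and every integer $j\ge0$, there is a graph with three terminals, at most $n$ nodes and $O(n)$ edges with the following property. Every affine reduction for $\nu$ or for $\nu^*$ with at most $j$ side constraints has size at least*
$$2^{\,n/((j+1)\log^4 n)}-n .$$

**Theorem 2.2.** *For all sufficiently large $n$, there is a graph with three terminals and at most $n$ nodes with the following property. Let $\mu\in\{\nu,\nu^*\}$, and take a finite list of systems with at most one side constraint each. Suppose that, for all $c\in\mathbb N^W$ and $t\in\mathbb Z$, we have $\mu(c)\ge t$ if and only if some system in the list has a solution. Then the length of the list, or the size of one of its systems, is at least $2^{n^{1/4}}$.*

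The worst-case sizes for three terminals are summarized below.

| side constraints | upper bound (Section 2.2) | lower bound (Theorem 2.1) |
|---|---|---|
| $O(1)$ | $2^{O(n)}$ | $2^{\Omega(n/\log^4n)}$ |
| $o(n/\log^5 n)$ | $2^{O(n)}$ | superpolynomial |
| $n$ | $O(n)$ | – |

### 2.4 Related results

Babenko and Karzanov [1] solve the minimum cost version of HNCMP using bidirected flows. Their compact auxiliary graph needs extra inequalities at the central nodes. Their other graph avoids these for integral flows, but grows with the capacities. They also point out that no reduction from node-capacities to edge-capacities is known. Corollary 8.4 excludes a small affine one for the problems without costs. Hirai [11] gave a combinatorial strongly polynomial algorithm for HNCMP. It describes a node of degree three by a tetrahedron, and handles these tetrahedra by submodular flows. The same tetrahedron is the obstruction in our Section 5.

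The closest negative results that we know of concern gadgets. Živný, Cohen and Jeavons [20] found a submodular function of four variables that cannot be expressed by cuts. Iwamasa [13] allowed each variable to be encoded by several nodes. For the standard encodings, he showed that some bisubmodular and $k$-submodular functions are not representable, answering a question from [14]. These results assume that each variable is encoded by its own nodes, and they give no size bound for unrestricted networks.

Fiorini and Pashkovich [5] proved exponential bounds for projections of uncapacitated flow polyhedra. There the input enters through the objective. Here it enters through the right-hand side, so the object being projected is a cone of potentials. Bounds on extension complexity, such as that of Rothvoss [19], cannot give our result, because the cone we use has only $O(n)$ facets.

Two ideas in Section 6 come from lifting theorems. Repeated deletion of small classes is used in the manner of Raz and McKenzie [18] and of Garg, Göös, Kamath and Sokolov [8]. The fact that a dense subset of the cube constrains few coordinates was applied to linear programs by Chan, Lee, Raghavendra and Steurer [2]. The doubling of variables in Section 8 is standard [12].

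## 3 The construction

We first define a cone, and then a graph that gives rise to it. Let $L$ be a large integer, and put
$$R:=2^L,\qquad \beta:=\lceil L^{5/4}\rceil,\qquad r:=3(L+1)R .$$

### 3.1 The cone

We take three butterfly graphs. Their vertices, called *blocks*, are the $r$ triples $(i,l,\xi)$ with $i\in\{1,2,3\}$, $0\le l\le L$ and $\xi\in\{0,1\}^L$. Blocks $(i,l-1,\xi)$ and $(i,l,\xi')$ are *adjacent* if $\xi$ and $\xi'$ agree outside position $l$. For any $\xi,\xi'$ there is a unique path of length $L$ from $(i,0,\xi)$ to $(i,L,\xi')$. In layer $l$ it uses the first $l$ bits of $\xi'$ and the last $L-l$ bits of $\xi$. Hence:

$(*)$ If $\xi$ and $\xi'$ are independent and uniform, then each block of butterfly $i$ lies on this path with probability $1/R$.

Each block contains $\beta$ *variables* of its own, in a fixed order. Let $U$ be the set of all $r\beta$ variables, and $U_i$ the set of those in butterfly $i$. A variable $u$ has two *literals*, $u$ and $\bar u$. A vector $\sigma\in\mathbb R^U$ is extended to literals by $\sigma_{\bar u}:=-\sigma_u$. The following sets of literals are called *gadgets*:

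1. every pair of literals taken from two adjacent blocks, one from each;
2. for each $\xi$, every triple of literals taken from $(1,0,\xi)$, $(2,0,\xi)$ and $(3,0,\xi)$, one from each.

The number of gadgets is $O(LR\beta^2+R\beta^3)=O(RL^{15/4})$.

The cone $C_L$ has a coordinate $h$, a coordinate $\sigma_u$ for each variable, and a coordinate $\tau_g$ for each gadget. It is defined by

$$h+\sigma_\ell\ge0\quad\text{for every literal }\ell, \tag{2}$$
$$\tau_g\ge0\quad\text{for every gadget }g, \tag{3}$$
$$\tau_g+\sigma_\ell+\sigma_{\ell'}\ge0\quad\text{for every gadget $g$ and distinct }\ell,\ell'\in g. \tag{4}$$

It contains no line. For $x\in\{\pm1\}^U$, let $\hat x\in C_L$ be the point with $h=1$, $\sigma=x$, and each $\tau_g$ as small as (3) and (4) permit. The inequalities tight at $\hat x$ determine $\sigma$ from $h$, and then $\tau$ from $\sigma$. So $\hat x$ spans an extreme ray of $C_L$.

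### 3.2 The graph

The graph $G_L$ has terminals $a_1,a_2,a_3$. Its other nodes are *ports* and *centres*. Each port is adjacent to exactly one terminal $a_i$, and we call $i$ its *colour*. Edges between ports are called *links*. The ports, the centres and the remaining edges are as follows.

- There is a port $o$ of colour 3.
- For each variable $u$ there are ports $u$ and $\bar u$, of colours 1 and 2. The ports $o,u,\bar u$ form a triangle.
- Each gadget $g$ is a centre. For each $\ell\in g$ there is a path $\ell,\ell_g',\ell_g'',g$ with two new ports $\ell_g',\ell_g''$. The ports $\ell''_g$ of one gadget get distinct colours. The port $\ell'_g$ gets a colour different from those of $\ell$ and $\ell''_g$.

Thus $G_L$ has $n_L=O(RL^{15/4})$ nodes and $O(n_L)$ edges. Let $G_L^{a}$ consist of $a$ copies of $G_L$ that share the three terminals and are otherwise disjoint. For such a graph $G$, with set of ports $P$, define

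$$K(G):=\{c\in\mathbb R^W_+:\ \nu^*(c)\ge c(P)/2\}.$$

Write $K_L:=K(G_L)$. The dual of a cone $K$ is $K^*:=\{w: w\cdot c\ge0\text{ for all }c\in K\}$.

**Claim 3.1.** *The cone $K_L$ has at most $4n_L$ generators, and $K(G_L^a)$ is the Cartesian power $K_L^{a}$. The cone $C_L$ is linearly isomorphic to a face of $K_L^*$.*

*Proof.* The first and last inner nodes of an $A$-path are distinct ports. So $c\in K(G)$ exactly when some packing saturates all ports and uses only paths with two ports. Centres are pairwise non-adjacent, so the inner nodes of such a path form either a link $pp'$, or a centre $g$ with two of its neighbours $p,p'$. By the choice of colours, all these sets occur. Hence $K(G)$ is generated by the vectors $\chi_{\{p,p'\}}$, $\chi_{\{p,g,p'\}}$ and $\chi_{\{g\}}$. This gives the first two assertions.

Each generator gives an inequality of $K_L^*$. Take the face on which $w(p)+w(p')=0$ for all links not incident with $o$. On it, $w(\bar u)=-w(u)$ and $w(\ell_g'')=-w(\ell_g')=w(\ell)$. With $h=w(o)$, $\sigma_u=w(u)$ and $\tau_g=w(g)$, the remaining inequalities are (2)–(4). ∎

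We remark that the inner nodes of any $A$-path include those of an $A$-path with two ports. So for every $c$, some optimal packing uses only paths with two ports. These paths satisfy the region constraints of [17] when the region of $a_i$ consists of $a_i$ and the ports of colour $i$.

## 4 Order cones

The *order cone* of a digraph with node set $S$ is
$$O:=\{z\in\mathbb R^S:\ z_p\ge z_q\text{ for every arc }pq\}.$$
A face of $O$ is again an order cone on $S$, obtained by adding the reverses of some arcs. Most of our work goes into the following statement, which is proved in Section 7.

**Theorem 4.1.** *Let $L$ be sufficiently large. If $C_L$ is a linear image of an order cone on $N$ nodes, then $N>2^{R/2000}$.*

From here to the end of Section 7, assume that $C_L=\pi(O)$, where $\pi$ is linear and $|S|=N$.

A set $X\subseteq S$ is *closed* if no arc enters it, that is, if $\chi_X\in O$. Let $\delta(X)$ be the set of arcs leaving $X$. If $Y$ is the union or the intersection of closed sets $X_1,\dots,X_m$, where $m\ge1$, then $Y$ is closed and

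$$\bigcap_i\delta(X_i)\subseteq\delta(Y)\subseteq\bigcup_i\delta(X_i). \tag{5}$$

For a linear function $\psi$ of $(h,\sigma,\tau)$, we write $\psi(X)$ for $\psi(\pi(\chi_X))$. We call $\psi$ *valid* if it is non-negative on $C_L$.

**Claim 4.2.**

1. *If a valid function vanishes on closed sets $X$ and $Y$, then it vanishes on $X\cup Y$ and $X\cap Y$.*
2. *For every valid $\psi$ there are arc weights $\lambda\ge0$ with $\psi(X)=\lambda(\delta(X))$ for all closed $X$. They can be chosen so that at most $N$ of them are positive.*
3. *For every $x\in\{\pm1\}^U$ there is a closed set $X_x$ such that $\pi(\chi_{X_x})$ is a positive multiple of $\hat x$.*

*Proof.* The first assertion follows from $\psi(X\cup Y)+\psi(X\cap Y)=\psi(X)+\psi(Y)$.

By Farkas' lemma, $\psi\circ\pi$ is a non-negative combination of the functions $z_p-z_q$ given by the arcs. By Carathéodory's theorem, $N$ of them suffice. This gives the second assertion.

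Since $\pm\chi_S\in O$ and $C_L$ contains no line, we have $\pi(\chi_S)=0$. Every $z\in O$ is a multiple of $\chi_S$ plus a non-negative combination of the incidence vectors of its upper level sets, and these sets are closed. So the images of the closed sets generate $C_L$. Each extreme ray therefore contains a non-zero such image. ∎

We fix the sets $X_x$. Non-negative weights with $\psi(X)=\lambda(\delta(X))$ for all closed $X$ are said to *represent* $\psi$. If $\lambda$ represents $h$, we define a distance between closed sets by
$$d_\lambda(X,Y):=\lambda\big(\delta(X)\,\triangle\,\delta(Y)\big).$$
It satisfies the triangle inequality.

Fix weights $\lambda^*$ that represent $h$ and have at most $N$ positive entries. For each variable $u$, fix weights representing the valid functions $(h+\sigma_u)/2$ and $(h-\sigma_u)/2$. Let $\lambda^u$ be their sum. Then $\lambda^u$ represents $h$, and for closed sets $X,Y$ and either sign,

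$$(h\pm\sigma_u)(X)\le(h\pm\sigma_u)(Y)+2\lambda^u\big(\delta(X)-\delta(Y)\big). \tag{6}$$

We abbreviate $d_{\lambda^*}$ to $d_*$, and $d_{\lambda^u}$ to $d_u$.

## 5 An inequality for four closed sets

Let $\Pi$ consist of the four vectors in $\{\pm1\}^3$ whose coordinates have product $-1$, and let $\alpha^0:=(-1,-1,-1)$. These four vectors sum to zero. Two distinct vectors $\alpha,\alpha'\in\Pi$ agree in exactly one coordinate, which we denote by $i(\alpha,\alpha')$.

**Lemma 5.1.** *Let $g=\{\ell_1,\ell_2,\ell_3\}$ be a gadget, and let $u_1,u_2,u_3$ be variables. For $\alpha\in\Pi$, let $B_\alpha$ be a possibly empty union of sets $X_x$ with $(x_{\ell_1},x_{\ell_2},x_{\ell_3})=\alpha$. Suppose that for each $i$ there is a sign $\kappa_i$ such that $\sigma_{\ell_i}=\kappa_i\sigma_{u_i}$ on every intersection of one or more of the sets $B_\alpha$. Then*

$$h(B_{\alpha^0})\le 9\sum_{\alpha\ne\alpha^0}d_*(B_{\alpha^0},B_\alpha)+\sum_{\{\alpha,\alpha'\}}d_{u_{i(\alpha,\alpha')}}(B_\alpha,B_{\alpha'}), \tag{7}$$

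*where the last sum runs over the six pairs in $\Pi$.*

*Proof.* Write $\sigma_i:=\sigma_{\ell_i}$, and define
$$\varphi:=2\tau_g+\sigma_1+\sigma_2+\sigma_3,\qquad \psi_\alpha:=\varphi+\sum_i\alpha_i\sigma_i .$$
The four functions $\psi_\alpha$ are twice the left sides of the inequalities (3) and (4) for $g$. They are therefore valid, and so is their average $\varphi$.

Suppose that $x$ has pattern $\alpha$ on $g$. Then $\tau_g(\hat x)=2$ if $\alpha=\alpha^0$, and $\tau_g(\hat x)=0$ otherwise. In both cases $\varphi(\hat x)=1$. Hence the valid functions $\psi_{\alpha'}$ for $\alpha'\ne\alpha$, and $h-\alpha_i\sigma_i$ for $i=1,2,3$, vanish at $\hat x$. By Claim 4.2 they vanish on $B_\alpha$.

Let $\alpha\ne\alpha'$ agree in coordinate $i$. The other two vectors of $\Pi$ sum to $-2\alpha_i$ times the $i$th unit vector, so their two functions $\psi$ sum to $2(\varphi-\alpha_i\sigma_i)$. This sum and $h-\alpha_i\sigma_i$ vanish on $B_\alpha$, on $B_{\alpha'}$, and on their intersection. Thus

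$$\varphi(B_\alpha)=h(B_\alpha),\qquad \varphi(B_\alpha\cap B_{\alpha'})=h(B_\alpha\cap B_{\alpha'}). \tag{8}$$

Let $T_\alpha$ be the intersection of the three sets other than $B_\alpha$, and let $T$ be the intersection of all four. Then $\psi_\alpha$ vanishes on $T_\alpha$, so

$$\varphi(T_\alpha)=-\sum_i\alpha_i\sigma_i(T_\alpha). \tag{9}$$

By inclusion–exclusion,

$$0\le\varphi\Big(\bigcup_\alpha B_\alpha\Big)+\varphi(T)=\sum_\alpha\varphi(B_\alpha)-\sum_{\{\alpha,\alpha'\}}\varphi(B_\alpha\cap B_{\alpha'})+\sum_\alpha\varphi(T_\alpha). \tag{10}$$

Put $h^-:=\lambda^*(\bigcap_\alpha\delta(B_\alpha))$ and $h^+:=\lambda^*(\bigcup_\alpha\delta(B_\alpha))$. By (5), the value of $h$ on any intersection of sets $B_\alpha$ lies between $h^-$ and $h^+$. By (8), the first two sums on the right of (10) contribute at most $4h^+-6h^-$.

To bound the third sum, fix $\alpha$ and $i$. Let $\alpha'$ be the other vector of $\Pi$ with $\alpha'_i=\alpha_i$. An arc that leaves $T$ but not $T_\alpha$ has its tail in all four sets, and its head in all but $B_\alpha$. Therefore
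$$\delta(T)-\delta(T_\alpha)\subseteq\delta(B_\alpha)-\delta(B_{\alpha'}).$$
On $T$ and $T_\alpha$ we have $\sigma_i=\kappa_i\sigma_{u_i}$. So (6), applied to $h+\alpha_i\kappa_i\sigma_{u_i}$, gives
$$-\alpha_i\sigma_i(T_\alpha)\le-\alpha_i\sigma_i(T)+(h^+-h^-)+2\lambda^{u_i}\big(\delta(B_\alpha)-\delta(B_{\alpha'})\big).$$
Add these twelve inequalities. The terms $\alpha_i\sigma_i(T)$ cancel, because $\sum_\alpha\alpha_i=0$. Let $\Sigma$ denote the last sum in (7). By (9) we obtain
$$\sum_\alpha\varphi(T_\alpha)\le12(h^+-h^-)+2\Sigma.$$
Now (10) yields $0\le4h^+-6h^-+12(h^+-h^-)+2\Sigma$, that is,
$$h^+\le9(h^+-h^-)+\Sigma .$$
Finally, $h(B_{\alpha^0})\le h^+$. Moreover, an arc lying in some but not all of the four cuts belongs to $\delta(B_{\alpha^0})\triangle\delta(B_\alpha)$ for some $\alpha$. So $h^+-h^-$ is at most the first sum in (7). ∎

## 6 The Smoothing Lemma

The sets $X_x$ and $X_{x'}$ may be unrelated even when $x$ and $x'$ differ in one coordinate. We show that suitable unions of these sets change slowly, provided that $N$ is small.

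A *partial assignment* $\rho$ of size $k$ gives values $\pm1$ to $k$ variables. We write $x\supseteq\rho$ if $x$ extends $\rho$. Given $\Omega\subseteq\{\pm1\}^U$, put
$$Z(\rho):=\bigcup\{X_x:\ x\in\Omega,\ x\supseteq\rho\}.$$
The *sensitivity* of $\rho$ is
$$\Delta(\rho):=\sup_\lambda\ \mathbb E_v\ d_\lambda\big(Z(\rho,v{=}1),\,Z(\rho,v{=}{-1})\big).$$
Here $\lambda$ ranges over all weights representing $h$, and $v$ is a uniformly random variable not assigned by $\rho$.

**Lemma 6.1 (Smoothing Lemma).** *Let $k_0$ be a positive integer, and put*
$$f:=\log(2N^2)+2k_0\log\frac{e|U|}{k_0},\qquad \varepsilon:=\frac{2f}{|U|}+\frac{\ln(2N^2)}{k_0}.$$
*Assume that $4k_0\le|U|$ and $2f\le|U|$. After multiplying $\pi$ and all arc weights by a positive constant, we can choose $\Omega$ and an integer $k$ with $k_0<k\le2k_0$ so that the following hold.*

1. *For every $\rho$ we have $h(Z(\rho))\le N$.*
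2. *The average $\gamma$ of $h(Z(\rho))$ over the partial assignments of size $k$ is at least $1/(2N)$.*
3. *The average of $\Delta(\rho)$ over the partial assignments of size $k-1$ is at most $2\varepsilon\gamma$.*

*Proof.* First we pass to sets of comparable scale. For each $x$, choose an arc of largest $\lambda^*$-weight in $\delta(X_x)$. Its weight is positive, since $h(X_x)>0$. So some arc is chosen for all $x$ in a set $\Omega_1$ with $|\Omega_1|\ge2^{|U|}/N$. Rescale so that this arc has weight 1.

Let $Z$ be a union of one or more sets $X_x$ with $x\in\Omega_1$. By (5), $\delta(Z)$ contains the chosen arc and no heavier arc. Hence

$$1\le h(Z)\le N. \tag{11}$$

Next we delete small classes. Start with $\Omega:=\Omega_1$. For a node $p\in S$ and a partial assignment $\rho$ of size at most $2k_0$, the *class* of $(p,\rho)$ is
$$\{x\in\Omega:\ x\supseteq\rho,\ p\in X_x\}.$$
As long as some class is non-empty and has fewer than $2^{|U|-f}$ elements, delete it from $\Omega$.

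Each pair $(p,\rho)$ is used at most once. Viewing $\rho$ as a set of at most $2k_0$ of the $2|U|$ literals, we see that there are at most $N(e|U|/k_0)^{2k_0}$ pairs. So at most $2^{|U|}/(2N)$ vectors are deleted, and the final set has $|\Omega|\ge2^{|U|}/(2N)$.

Let $\gamma_k$ be the average of $h(Z(\rho))$ over the partial assignments of size $k$. Such a random $\rho$ is a restriction of a uniformly random $x$. So it has an extension in $\Omega$ with probability at least $1/(2N)$. By (11), assertion 1 holds, and $1/(2N)\le\gamma_k\le N$ for every $k$. In particular $\gamma_{2k_0}/\gamma_{k_0}\le2N^2$. Hence we can choose $k$ with $k_0<k\le2k_0$ and

$$\gamma_{k-1}\ge(2N^2)^{-1/k_0}\gamma_k\ge\Big(1-\frac{\ln(2N^2)}{k_0}\Big)\gamma_k . \tag{12}$$

It remains to prove assertion 3. Fix $\rho$ of size $k-1$. Extend it to $\rho^+$ by giving a random sign to a random unassigned variable. Then $Z(\rho^+)\subseteq Z(\rho)$.

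Let $p\in Z(\rho)$. The class of $(p,\rho)$ is non-empty, so it has at least $2^{|U|-f}$ elements. Hence at most $f$ variables are constant on it. The node $p$ is missing from $Z(\rho^+)$ only if we pick one of these variables and give it the opposite sign. Thus
$$\Pr[p\notin Z(\rho^+)]\le\frac{f}{2(|U|-k+1)}\le\frac f{|U|}.$$
An arc leaving $Z(\rho)$ also leaves $Z(\rho^+)$, unless its tail is missing from $Z(\rho^+)$.

For any $\lambda$ representing $h$, and any closed sets $X,Y$, we have
$$d_\lambda(X,Y)=h(Y)-h(X)+2\lambda\big(\delta(X)-\delta(Y)\big).$$
It follows that
$$\mathbb E\,d_\lambda\big(Z(\rho),Z(\rho^+)\big)\le\mathbb E\,h(Z(\rho^+))-\Big(1-\frac{2f}{|U|}\Big)h(Z(\rho)).$$
The right side does not depend on $\lambda$. By the triangle inequality, $\Delta(\rho)$ is at most twice the right side. Averaging over $\rho$ and using (12), we get
$$\mathbb E\,\Delta(\rho)\le2\Big(\gamma_k-\Big(1-\frac{2f}{|U|}\Big)\gamma_{k-1}\Big)\le2\varepsilon\gamma_k .\qquad∎$$

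## 7 A lower bound for order cones

The Smoothing Lemma controls the effect of flipping a random variable. It says nothing about flipping a variable close to $u$ when the effect is measured by $d_u$. The butterflies overcome this. They allow us to read $\sigma_{\ell_i}$ at a distant variable $u_i$, which is independent of the variables being flipped.

*Proof of Theorem 4.1.* Suppose that $N\le2^{R/2000}$. Put $s:=\lceil2\log L\rceil$ and $k_0:=sr$. Then

$$\frac{k_0}{R}=O(L\log L),\qquad f=O(k_0\log L),\qquad \frac f{|U|}=O\Big(\frac{\log^2L}{L^{5/4}}\Big). \tag{13}$$

So Lemma 6.1 applies for large $L$. Let $\Omega,k,\gamma$ be as given there.

Choose a uniformly random partial assignment $\rho$ of size $k$, and let $J$ be its domain. Independently, choose four independent uniform vectors $\xi,\xi_1,\xi_2,\xi_3\in\{0,1\}^L$. Define the following objects.

- $Q_i$ is the path of length $L$ from $(i,0,\xi)$ to $(i,L,\xi_i)$.
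- $J_i$ is the set of variables of $J$ in the blocks of $Q_i$.
- The *leader* of a block is its first variable in $J$, or its first variable if the block misses $J$.
- $u_i$ is the leader of $(i,L,\xi_i)$. It depends only on $\xi_i$ and $J\cap U_i$.
- For $\alpha\in\Pi$, the assignment $\rho_\alpha$ is obtained from $\rho$ by flipping all signs on $J_i$, for every $i$ with $\alpha_i=1$.

Put $B_\alpha:=Z(\rho_\alpha)$, so that $B_{\alpha^0}=Z(\rho)$. Let $\mathcal E$ be the event that every block of $Q_1,Q_2,Q_3$ meets $J$.

**Claim 7.1.** *If $\mathcal E$ occurs, then (7) holds.*

Let $\ell_i$ be the literal of the leader of $(i,0,\xi)$ that has value $-1$ under $\rho$. Then $\{\ell_1,\ell_2,\ell_3\}$ is a gadget, and $\rho_\alpha$ has pattern $\alpha$ on it.

Let $v,v'$ be the leaders of two consecutive blocks of $Q_i$. They are always flipped together. So they have literals $\ell,\ell'$ that take opposite values under all four assignments $\rho_\alpha$. The pair $g=\{\ell,\ell'\}$ is a gadget. The valid functions $\tau_g$ and $\tau_g+\sigma_\ell+\sigma_{\ell'}$ vanish at $\hat x$ whenever $x$ extends some $\rho_\alpha$. By Claim 4.2, they vanish on the sets $B_\alpha$ and on their intersections. Hence $\sigma_\ell=-\sigma_{\ell'}$ on all these sets.

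Following $Q_i$ from one end to the other, we get $\sigma_{\ell_i}=\kappa_i\sigma_{u_i}$ on these sets, for a fixed sign $\kappa_i$. So Lemma 5.1 applies, which proves the claim.

**Claim 7.2.** $\mathbb E\big[\mathbf 1_{\mathcal E}\,h(Z(\rho))\big]\ge\gamma/4$.

Call $J$ *bad* if it misses at least $R/2$ blocks. Since $k\ge sr$, for large $L$ the probability of this is at most
$$\binom r{R/2}\Big(1-\frac R{2r}\Big)^k\le\big(6e(L+1)e^{-s}\big)^{R/2}\le2^{-R}\le\frac1{4N^2}.$$
So bad sets contribute at most $1/(4N)\le\gamma/2$ to the average $\gamma$. For each fixed $\rho$ whose domain is not bad, $(*)$ and the union bound show that $\mathcal E$ has probability at least $1/2$. This proves the claim.

**Claim 7.3.** *Each of the nine distances in (7) has expectation at most $2\varepsilon\gamma k/R$.*

Such a distance has the form $d_\lambda(Z(\rho_\alpha),Z(\rho_{\alpha'}))$. Let $i=i(\alpha,\alpha')$. Then $\lambda$ is either $\lambda^*$ or $\lambda^{u_i}$, so it is determined by $\xi_i$ and $J\cap U_i$. The assignments $\rho_\alpha$ and $\rho_{\alpha'}$ differ exactly on $F:=\bigcup_{i'\ne i}J_{i'}$.

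For $v\in J$, let $I_\lambda(J,v)$ be the average of $d_\lambda(Z(\rho',v{=}1),Z(\rho',v{=}{-1}))$ over all assignments $\rho'$ with domain $J-v$.

Condition on $J,\xi,\xi_1,\xi_2,\xi_3$, which fixes $\lambda$ and $F$. Pass from $\rho_\alpha$ to $\rho_{\alpha'}$ by flipping the variables of $F$ one at a time. Every assignment on the way is uniformly distributed on $\{\pm1\}^J$. By the triangle inequality, the conditional expectation of the distance is at most $\sum_{v\in F}I_\lambda(J,v)$.

Now condition only on $J$ and $\xi_i$, which still fixes $\lambda$. By $(*)$, each $v\in J-U_i$ belongs to $F$ with probability $1/R$. So the expected distance is at most
$$\frac1R\,\mathbb E\sum_{v\in J-U_i}I_\lambda(J,v)=\frac kR\,\mathbb E\big[\mathbf 1_{v\notin U_i}\,I_\lambda(J'+v,v)\big].$$
On the right, $J'$ is a uniform set of $k-1$ variables, $v$ is uniform outside $J'$, and $J=J'+v$.

If $v\notin U_i$, then $J\cap U_i=J'\cap U_i$. We may therefore take $\lambda$ to be the weights determined by $\xi_i$ and $J'$, which do not depend on $v$. After this, drop the indicator. The resulting expectation is at most the average of $\Delta(\rho')$ over the partial assignments of size $k-1$. By Lemma 6.1 this is at most $2\varepsilon\gamma$, which proves the claim.

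The coefficients on the right of (7) sum to $33$. So the three claims give $\gamma/4\le66\,\varepsilon\gamma k/R$. Since $k\le2k_0$, we conclude that
$$1\le\frac{528\,\varepsilon k_0}R=1056\,\frac{k_0}R\cdot\frac f{|U|}+528\,\frac{\ln(2N^2)}R .$$
By (13), the first term on the right is $O(\log^3L/L^{1/4})$. The second is at most $0.528\ln2+O(1/R)$, which is less than $1/2$ for large $L$. This is a contradiction. ∎

## 8 Lower bounds for HNCMP and INCMP

An *$(N,j)$-cone* is a set of the form
$$\{c:\ My=b(c),\ Dy=d(c)\text{ for some real }y\ge0\}.$$
Here $b$ and $d$ are linear, $M$ is a matching matrix with at most $N$ rows, and $D$ has at most $j$ rows. Such a set is a polyhedral cone.

We first remove integrality and constant terms from a reduction.

**Lemma 8.1.** *Let $G=G_L^a$ have at most $n$ nodes, and let $\mu\in\{\nu,\nu^*\}$. Take a list of $m$ systems, each of size at most $N$ and with at most $j$ side constraints. Suppose that, for all $c\in\mathbb N^W$ and $t\in\mathbb Z$, some system is solvable if and only if $\mu(c)\ge t$. Then $K(G)$ is a union of at most $m$ cones, each of which is an $(N+n,j)$-cone.*

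*Proof.* Discard the systems that are solvable for no $(c,t)\in\mathbb N^W\times\mathbb Z$. In the $i$th remaining system, drop the constant terms of $b$ and $d$ and allow real $y$. Let $H_i$ be the set of real pairs $(c,t)$ with $c\ge0$ for which this homogeneous system is solvable. We claim that

$$\bigcup_iH_i=\{(c,t):\ c\ge0,\ \nu^*(c)\ge t\}. \tag{14}$$

Both sides are finite unions of rational polyhedral cones, so it is enough to compare their integer points.

Let $(c,t)\in H_i$ be integral, and let $y$ be a rational solution of the homogeneous system. Let $y^0$ solve the original system for some $(c^0,t^0)\in\mathbb N^W\times\mathbb Z$. For infinitely many $\theta\in\mathbb N$ the vector $\theta y$ is integral. For these $\theta$, the vector $y^0+\theta y$ solves the original system for $(c^0+\theta c,\,t^0+\theta t)$. Hence $\nu^*(c^0+\theta c)\ge t^0+\theta t$. Dividing by $\theta$ and taking the limit gives $\nu^*(c)\ge t$.

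Conversely, let $(c,t)$ be integral with $\nu^*(c)\ge t$. Scaling a rational optimal packing shows that $\mu(\theta c)\ge\theta t$ for infinitely many $\theta\in\mathbb N$. So one system, say the $i$th, is solvable for infinitely many of the pairs $(\theta c,\theta t)$. Divide its right-hand sides by $\theta$. Since the cone $\{(My,Dy):y\ge0\}$ is closed, taking the limit gives $(c,t)\in H_i$. This proves (14).

Now substitute $t=c(P)/2$. The condition $c\ge0$ is expressed by at most $n$ further rows $y_v=c(v)$, with new variables $y_v$. ∎

Next we show that each side constraint can be removed at the price of one copy of the graph.

**Lemma 8.2.** *Let $K$ be a polyhedral cone. If the Cartesian power $K^{j+1}$ is an $(N,j)$-cone, then $K^*$ is a linear image of an order cone on $2N$ nodes.*

*Proof.* By Farkas' lemma, $(K^*)^{j+1}=\Phi(Y)$, where $\Phi$ is the transpose of the linear map $(b,d)$ and
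$$Y=\{(z,\zeta)\in\mathbb R^N\times\mathbb R^j:\ M^Tz+D^T\zeta\ge0\}.$$
We prove the following by induction on $j$. Whenever $(K^*)^{j+1}$ is a linear image of a cone of this form, $K^*$ is a linear image of $\{z\in\mathbb R^N:\tilde M^Tz\ge0\}$ for some matching matrix $\tilde M$.

This is trivial for $j=0$. Let $j\ge1$, and put $Y_0:=Y\cap\{\zeta=0\}$. If $\Phi(Y_0)$ contains $K^*\times\{0\}^j$, then projection onto the first factor maps $\Phi(Y_0)$ onto $K^*$, and we are done.

Otherwise some point of $K^*\times\{0\}^j$ has a preimage $\eta=(z^0,\zeta^0)\in Y$ with $\zeta^0\ne0$, say $\zeta_j^0\ne0$. Let $\Phi'$ be $\Phi$ followed by deletion of the first factor, so that $\Phi'(\eta)=0$. The cone $Y':=Y+\mathbb R\eta$ is defined by those inequalities of $Y$ that are tight at $\eta$, and $\Phi'(Y')=(K^*)^j$. Any point of $Y'$ can be moved parallel to $\eta$ until $\zeta_j=0$, without changing its image. So $(K^*)^j$ is an image of $Y'\cap\{\zeta_j=0\}$. This cone has the required form with $j-1$ in place of $j$, which completes the induction.

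Finally, write $z_{-p}:=-z_p$. Each non-trivial inequality of $\tilde M^Tz\ge0$ is equivalent to $z_p+z_q\ge0$ for some $p,q\in\{\pm1,\dots,\pm N\}$, possibly equal. Take $2N$ independent coordinates $z'_p$, and replace this inequality by $z'_p\ge z'_{-q}$ and $z'_q\ge z'_{-p}$. This defines an order cone. The map $z_p=z'_p-z'_{-p}$ sends it into $\{z:\tilde M^Tz\ge0\}$. The choice $z'_p=z_p/2$ shows that the map is onto. ∎

The preimage of a face is a face, and faces of order cones are order cones. So Claim 3.1, Theorem 4.1 and Lemma 8.2 show, for all large $L$ and every $j\ge0$, that

$$\text{if $K_L^{\,j+1}$ is an $(N,j)$-cone, then } 2N>2^{R/2000}. \tag{15}$$

We also note how to choose $L$. Let $m$ be large, and let $L$ be the largest integer with $n_L\le m$. Then $L\le\log m$ and $m<n_{L+1}=O(RL^{15/4})$. Hence

$$R=\Omega\big(m/\log^{15/4}m\big). \tag{16}$$

*Proof of Theorem 2.1.* Put $m:=n/(j+1)$. If $m\le\log^5n$, the stated bound is not positive and there is nothing to prove. Otherwise $m$ is large. Choose $L$ as in (16), and take $G:=G_L^{j+1}$.

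Suppose there is an affine reduction of size $N$ with at most $j$ side constraints. By Lemma 8.1, the cone $K(G)=K_L^{j+1}$ is an $(N+n,j)$-cone. By (15) and (16),
$$N+n>2^{R/2000-1}\ge2^{m/\log^4m}\ge2^{m/\log^4n}.\qquad∎$$

For lists of systems we need one more lemma.

**Lemma 8.3.** *Let $K$ be a cone with at most $q$ generators, where $q\ge2$, and suppose that $K$ is not an $(N,j)$-cone. If $K^a$ is the union of $(N,j)$-cones $H_1,\dots,H_m$, then $m\ge(1-1/q)^{-a}$.*

*Proof.* We use induction on $a$, the case $a=0$ being trivial. Each section $\{c:(c,0,\dots,0)\in H_i\}$ is an $(N,j)$-cone contained in $K$. It cannot equal $K$, so it misses a generator. Hence there is a generator $c^0$ such that at most $(1-1/q)m$ of the cones $H_i$ contain $(c^0,0,\dots,0)$. For each cone that does, put
$$H_i':=\{c':\ (c^0,\theta c')\in H_i\text{ for some }\theta>0\}\subseteq K^{a-1}.$$
The other cones are closed, so they miss a neighbourhood of $(c^0,0,\dots,0)$. Therefore the sets $H_i'$ cover $K^{a-1}$.

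Let $y^0$ solve the system of $H_i$ for $(c^0,0,\dots,0)$. Then $c'\in H_i'$ exactly when the equations for $(0,c')$ have a solution that is non-negative outside the support of $y^0$. Appending the negatives of the columns in this support shows that $H_i'$ is an $(N,j)$-cone. By induction, $(1-1/q)m\ge(1-1/q)^{-(a-1)}$. ∎

*Proof of Theorem 2.2.* Put $m:=\lfloor n^{1/3}/2\rfloor$, choose $L$ as in (16), and take $G:=G_L^{2m^2}$. This graph has at most $n$ nodes. The cone $K:=K_L^2$ has at most $8m$ generators, and $K(G)=K^{m^2}$.

Suppose that every system in the list has size at most $N$, where $N<2^{n^{1/4}}$. For large $n$, (15) and (16) show that $K$ is not an $(N+n,1)$-cone. By Lemmas 8.1 and 8.3, the length of the list is at least
$$\Big(1-\frac1{8m}\Big)^{-m^2}\ge e^{m/8}\ge2^{n^{1/4}}.\qquad∎$$

As a consequence, node-capacities cannot be simulated by edge-capacities in this way.

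**Corollary 8.4.** *Let $G$ be the graph of Theorem 2.1 for $j=1$, and let $\mu\in\{\nu,\nu^*\}$. Let $G'$ be a graph with any number of terminals, whose edge-capacities are non-negative rational affine functions of $c$. Suppose that, for all $c\in\mathbb N^W$ and $t\in\mathbb Z$, we have $\mu(c)\ge t$ exactly when $G'$ has a fractional multiflow of value at least $t'(c,t)$, where $t'$ is rational and affine. Then $G'$ has $2^{\Omega(n/\log^4n)}$ nodes.*

*Proof.* Let $G'$ have $n'$ nodes, and merge its parallel edges. For each terminal $a$ of $G'$, consider the maximum value of a flow from $a$ to the other terminals. By the theorem of Lovász [15] and Cherkassky [3] (see also [7]), the maximum value of a fractional multiflow is half the sum of these values.

Write down one capacitated flow for each terminal. Add the side constraint that their values sum to at least $2t'(c,t)$. This is an affine reduction of size $O(n'^3)$ with one side constraint, so Theorem 2.1 applies. ∎

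## 9 Conclusion

We showed that the algorithms of [17] for HNCMP and INCMP cannot be replaced by a small affine reduction to b-matching, even for three terminals and with the regions given. The argument is summarized as follows. Scaling removes integrality from a reduction, and extra copies of the graph remove its side constraints. Duality then expresses $C_L$ as an image of an order cone. If that order cone is small, the Smoothing Lemma gives closed sets that hardly change when a random variable is flipped. Flipping along random butterfly paths produces four such sets, and these violate the inequality imposed by a centre of degree three.

Without side constraints, the worst-case size for three terminals lies between $2^{\Omega(n/\log^4n)}$ and $2^{O(n)}$. We do not know whether the logarithmic factor can be removed. We also do not know whether a similar bound holds when $M$ may have two arbitrary non-zero entries in each column, as in generalized flow problems.
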